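# On the Feedback Needed to Break the Sample Complexity Barriers of Language Generation in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In language generation in the limit, a learner sees strings of an unknown language and has to produce new ones. The number of examples it needs is enormous for regular languages and uncomputable for context-free languages. How much feedback removes these barriers? Existing bounds discard one candidate language per membership query, so they help only when the budget is close to the number of candidates. In this paper, we answer the question for the collection of *all* languages of description size $s$. First, we show that $\binom{s+1}{2}$ queries reduce the sample complexity of $s$-state automata from triple exponential to $2^s$. Next, we prove that the exponent two is optimal: with $s^{2-\delta}$ queries, the sample complexity is still triple exponential. For randomized learners, the same drop occurs at $s^{1\pm o(1)}$ queries. Finally, we show that for context-free grammars of size $s$, no computable bound exists even with $2^{\Omega(s)}$ queries.

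## 1 Introduction

Kleinberg & Mullainathan (2024) replaced the goal of identifying a language from positive examples (Gold, 1967) by that of generating unseen strings from it, and proved that the new goal is achievable for every countable collection. In *uniform* generation (Li et al., 2025), one number of examples must suffice for all targets and enumerations. Arenas et al. (2026) showed that this number can be double exponential in the size $n$ of a collection of regular languages, and that it has no computable bound for context-free languages.

Butoi & Cotterell (2026) asked how these barriers change when the learner may ask $f$ membership queries. For $n$ binary automata with $s$ states, they improve the upper bound from $2^{s^n}$ to $2^{s^{n-f}}$. They also show that one query leaves the bound uncomputable for four context-free languages. As they point out, their upper bounds are informative only for small collections.

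A learner usually knows no short list of candidates, only a bound $s$ on the size of the target. Then $n$ is exponential in $s$, and the bound $2^{s^{n-f}}$ is triple exponential for every $f\le n/2$. The known lower bounds do not tell us whether this is necessary. The hard regular collection of Arenas et al. is defeated by a single query, because each of its proper subcollections has an infinite intersection.

We show that the sample complexity drops by two exponentials at a polynomial budget, and we determine the exponent of that budget (Table 1). The successful learner simply tries the factorizations offered by the pumping lemma. Our main result is that no strategy does substantially better. A learner with polynomially fewer queries stays at the triple-exponential level, however long and adaptive its queries are.

Our contributions are: (i) the threshold $s^{2\pm o(1)}$ for deterministic learners of regular languages (Theorem 1); (ii) the threshold $s^{1\pm o(1)}$ for randomized learners (Theorem 2); and (iii) a proof that context-free languages need exponentially many queries before any computable bound holds (Theorem 4).

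**Table 1:** Sample complexity for all languages of size $s$. Here $\exp_3(x)=2^{2^{2^x}}$, $\delta>0$ is any constant, $c$ and $c'$ are absolute constants, and randomized learners must succeed with probability $1/2$. The last row follows from Butoi & Cotterell (2026), and the triple-exponential upper bound from Arenas et al. (2026).

| Representation | Learner | Budget | Examples |
|---|---|---|---|
| DFA or NFA | deterministic | $f\le s^{2-\delta}$ | $\exp_3(s^{\Theta(1)})$ |
| DFA or NFA | deterministic | $\binom{s+1}{2}\le f\le 2^{s/3}$ | $2^{\Theta(s)}$ |
| DFA or NFA | randomized | $f\le s^{1-\delta}$ | $\exp_3(s^{\Theta(1)})$ |
| DFA or NFA | randomized | $2s\le f\le 2^{s/3}$ | $2^{\Theta(s)}$ |
| CFG | either | $f\le 2^{cs}$ | no computable bound |
| CFG | either | $f\ge 2^{c's\log s}$ | $1$ |

## 2 Preliminaries

All languages are over $\Sigma=\{0,1\}$.

### 2.1 Regular languages

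Let $\mathcal D_s$ and $\mathcal N_s$ be the collections of infinite languages recognized by deterministic and nondeterministic finite automata (DFAs and NFAs) with at most $s$ states. Transition functions may be partial. Since $\mathcal D_s\subseteq\mathcal N_s$, we prove upper bounds for $\mathcal N_s$ and lower bounds for $\mathcal D_s$. An $s$-state automaton that accepts a string of length at least $s$ recognizes an infinite language.

### 2.2 Context-free languages

The **size** of a context-free grammar (CFG) is the total length of its productions. Let $\mathcal G_s$ be the collection of infinite languages with a CFG of size at most $s$. We have $|\mathcal G_s|\le 2^{O(s\log s)}$ and $|\mathcal N_s|\le 2^{O(s^2)}$.

### 2.3 Polynomials

We use the Schwartz–Zippel lemma (Schwartz, 1980; Zippel, 1979). It states that a nonzero polynomial of total degree $D$ over a field vanishes with probability at most $D/|A|$ when its variables are drawn independently and uniformly from a finite set $A$. For a vector $z$ and an integer vector $v$, we write $z^v=\prod_i z_i^{v_i}$.

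## 3 Uniform language generation with feedback

**The setup.** An adversary picks a target $L$ from a collection $\mathcal C$ of infinite languages and enumerates it. After each example, the learner may ask whether strings of its choice belong to $L$, and then outputs a string. The output is **correct** if it lies in $L$ and is not among the examples so far.

**Definition 1** (Butoi & Cotterell, 2026). A collection $\mathcal C$ is **$m$-generatable with $f$ queries** if some deterministic learner asks at most $f$ queries in total and, for every target and enumeration, gives only correct outputs once it has seen $m$ distinct examples.

For randomized learners, we add **with probability $\eta$** if, for every target and enumeration, all these outputs are correct with probability at least $\eta$.

Any $n$ languages of $\mathcal N_s$ are $2^{s^n}$-generatable without queries (Arenas et al., 2026, Theorem 4.1). Hence $\exp_3(O(s^2))$ examples always suffice for $\mathcal N_s$.

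## 4 A recipe for lower bounds under feedback

Without feedback, a large finite intersection gives a lower bound. With feedback, we need a large finite set $K$ outside of which the learner cannot find any member of the target. The following is the usual adversary argument for membership queries (cf. Angluin, 1988).

**Lemma 1.** *Let $K$ be a finite nonempty set of strings.*

*(a) Suppose that every set of at most $f+1$ strings outside $K$ is disjoint from some $L\in\mathcal C$ with $K\subseteq L$. Then $\mathcal C$ is not $|K|$-generatable with $f$ queries.*

*(b) Suppose that a random $L\in\mathcal C$ always contains $K$, and contains each string outside $K$ with probability at most $\eta$. Then $\mathcal C$ is not $|K|$-generatable with $f$ queries with probability greater than $(f+1)\eta$.*

*Proof.* Present the strings of $K$, and answer queries according to $K$. Let $Y$ consist of those strings outside $K$ that are either queries or the last output, so $|Y|\le f+1$. If $L\supseteq K$ is disjoint from $Y$, this is the beginning of a legitimate run with target $L$. The last output is then either an example or outside $L$, which proves (a). For (b), fix the learner's coins. The random $L$ meets $Y$ with probability at most $(f+1)\eta$, and averaging gives a target on which the learner succeeds with at most this probability. ∎

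**Example 1.** Let $a=\lfloor (s-3)/2\rfloor$, $K=0\Sigma^a$, and $L_u=K\cup 1u\Sigma^*$ for $u\in\Sigma^a$. Each $L_u$ is in $\mathcal D_s$, and a string outside $K$ lies in at most one of them. By Lemma 1(b), $2^{\Omega(s)}$ examples are needed even with $2^{s/3}$ queries.

## 5 Sample complexity of generation for regular languages

**Theorem 1.** *(a) $\mathcal N_s$ is $2^s$-generatable with $\binom{s+1}{2}$ queries.*

*(b) For every $\delta>0$ there is $\gamma>0$ such that, for all large $s$, $\mathcal D_s$ is not $\exp_3(s^\gamma)$-generatable with $s^{2-\delta}$ queries.*

**Theorem 2.** *(a) $\mathcal N_s$ is $2^{2s}$-generatable with $\lceil 2s\ln(1/\varepsilon)\rceil$ queries with probability $1-\varepsilon$.*

*(b) For every $\delta>0$ there is $\gamma>0$ such that, for all large $s$ and all $f$, $\mathcal D_s$ is not $\exp_3(s^\gamma)$-generatable with $f$ queries with probability greater than $(f+1)/s^{1-\delta}$.*

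**The upper bounds.** One positive answer can certify infinitely many strings. Suppose that $xy^sz\in L$ with $y$ nonempty. An accepting path repeats a state among the $s+1$ boundaries of the copies of $y$. Therefore $xy^{s+i\cdot s!}z\in L$ for all $i\ge0$, and the learner can generate from these strings forever.

*Proof of Theorems 1(a) and 2(a).* Among $2^s$ examples, one has length at least $s$. Each pair of its first $s+1$ cut points gives a factorization $xyz$, and the learner queries $xy^sz$ for every pair. An accepting path has the same state at two of these points, so some answer is positive.

Among $2^{2s}$ examples, one has length at least $2s$. At least $s+1$ of the $s(2s+1)$ pairs of its first $2s+1$ cut points have equal states. A random pair thus gives a positive answer with probability at least $1/(2s)$, and independent trials give the claim. ∎

**The lower bounds.** Both follow from one construction.

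**Theorem 3.** *Fix an integer $b\ge3$. For every sufficiently large prime $p$, put $r=\lfloor p^{1/(4b)}\rfloor$. There is a finite set $K$ of at least $\exp_3(r)$ strings, each of length at least $2^{2^r}$, with the following properties.*

*(a) Some random DFA with at most $p^{b+7}$ states always accepts all of $K$, and accepts each other string with probability at most $p^{2-b}$.*

*(b) For every set $Y$ of at most $p^{2b-3}$ strings outside $K$, some DFA with at most $p^{b+7}$ states accepts all of $K$ and none of $Y$.*

*Proof sketch.* The strings of $K$ list all values of a counter with $2^r$ bits, and each bit carries its address. The automaton can store neither a counter value nor an address. It instead keeps $b+1$ fingerprints modulo $p$ on staggered windows, so that every point of the string is covered by $b$ of them. The same registers must check both the values and the addresses, since separate registers would square the number of states. This gives (a).

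For (b), at most $O(p^b)$ strings of $Y$ are accepted by the random automaton. Rejecting them with another fingerprint would again square the number of states. We attach extra instructions to individual states instead, which has only an additive cost. This requires the surviving strings to be spread over the states. We treat separately the counter values at which few strings of $Y$ first go wrong and those at which many do. The full proof is in Appendix B. ∎

*Proof of Theorems 1(b) and 2(b).* Choose $b\ge3$ with $17/(b+7)<\delta$, and a prime $p$ between $\frac12 s^{1/(b+7)}$ and $s^{1/(b+7)}$. The DFAs of Theorem 3 have at most $s$ states and accept strings longer than $s$, so their languages are in $\mathcal D_s$. For large $s$,
$$p^{2b-3}\ge s^{2-\delta}+1,\qquad p^{2-b}\le s^{\delta-1},\qquad r\ge s^{1/(5b(b+7))}.$$
Lemma 1 gives both claims. ∎

**Noise and prompts.** The thresholds persist in the other settings of Butoi & Cotterell (2026). If at most $k$ examples are noisy, then $k$ more examples provide $k+1$ long strings, and $k$ more queries locate a clean one. For a fixed prompt, the upper bounds apply to the left quotient of the target, which has an NFA with at most $s$ states. The lower bounds already hold for noiseless enumerations and the empty prompt.

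## 6 Sample complexity of generation for context-free languages

Context-free languages also have a pumping lemma, so one might expect a polynomial threshold again. There is none.

**Theorem 4.** *There is $c>0$ such that no computable function $m$ makes $\mathcal G_s$, for all large $s$, $m(s)$-generatable with $2^{cs}$ queries. This holds even if the learner need only succeed with probability $2^{-cs}$.*

*Proof sketch.* A string has $2n$ blocks, and a grammar of size $O(\log n)$ compares them along one of $n$ noncrossing matchings. Any two matchings together connect all blocks. Each grammar requires equality on all matched pairs but one, where it checks the steps of a Turing machine. A string lies in more than a $2/n$ fraction of these languages only if all its blocks hold the halting computation. By Lemma 1(b), a sample bound would bound the halting time. The full proof is in Appendix C. ∎

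Eliminating one language per query identifies the target with $2^{O(s\log s)}$ queries. This strategy is therefore optimal up to a logarithmic factor in the exponent.

## 7 Discussion and conclusion

We determined how much feedback removes the known barriers to uniform generation. For regular languages, the required budget is polynomial in the size of one automaton, although the number of candidates is exponential. Below the threshold, feedback does not remove even one of the three exponentials. Above it, two disappear, and the last one persists under exponentially many queries. For context-free languages, no subexponential budget gives a computable bound.

Some quantitative questions remain. We do not determine the best $\gamma$ in Theorem 1, or the behavior for $f=s^{2-o(1)}$ below $\binom{s+1}{2}$. Our learners ask queries of polynomial length, but their outputs can be very long, and we have not tried to shorten them.

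## References

- A. Aho and M. Corasick. Efficient string matching: An aid to bibliographic search. *CACM*, 1975.
- D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 1981.
- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- M. Arenas, P. Barceló, L. Cofré, and A. Kozachinskiy. Language generation in the limit: Complexity barriers and implications for learning. *ICML*, 2026.
- Y. Bai, D. Panigrahi, and I. Zhang. Language generation in the limit: Noise, loss, and feedback. *SODA*, 2026.
- A. Butoi and R. Cotterell. On the sample complexity of language generation in the limit with noise, prompts, and feedback. arXiv:2611.39753, 2026.
- M. Charikar and C. Pabbaraju. Exploring facets of language generation in the limit. arXiv:2411.15364, 2024.
- E. Demaine, S. Eisenstat, J. Shallit, and D. Wilson. Remarks on separating words. arXiv:1103.4513, 2011.
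- N. Flammarion, C. Pabbaraju, H. Papazov, M. Stouras, and O. Svensson. Space-efficient language generation in the limit. arXiv:2606.25777, 2026.
- M. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *JACM*, 1984.
- E. M. Gold. Language identification in the limit. *Information and Control*, 1967.
- R. Karp and M. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 1987.
- J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.
- J. Kleinberg, C. Peale, and O. Reingold. Mistake-bounded language generation. arXiv:2605.10809, 2026.
- J. Li, V. Raman, and A. Tewari. Generation through the lens of learning theory. *COLT*, 2025.
- F. Mansouri, A. F. Pour, G. Velegkas, and S. Zilles. Query feedback and teaching for stable and certifiable language generation. arXiv:2610.28918, 2026.
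- J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *JACM*, 1980.
- L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
- R. Zippel. Probabilistic algorithms for sparse polynomials. *EUROSAM*, 1979.

## A Related work

**Generation with feedback.** Charikar & Pabbaraju (2024), Bai et al. (2026) and Mansouri et al. (2026) study which collections can be generated with queries. The trade-off between a total budget and the sample complexity of formal languages was introduced by Butoi & Cotterell (2026), the closest work to ours. Flammarion et al. (2026) study all $s$-state DFAs under a memory bound. Kleinberg et al. (2026) bound the number of mistakes, whereas we bound the time of the last one.

**Learning and separating with automata.** Angluin (1981) identifies a DFA with polynomially many membership queries from a sample that uses all its live transitions. An adversarial enumeration can withhold such a sample for arbitrarily long. Theorem 3(b) is a one-against-many relative of the separating words problem (see Demaine et al., 2011), with the difference that we choose the accepted strings.

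**Techniques.** Counters whose bits carry addresses go back to Stockmeyer (1974). Padding with free bits and encoding a halting computation with free delimiters follow Arenas et al. (2026). We also use fingerprinting in the style of Karp & Rabin (1987), the matching automaton of Aho & Corasick (1975), and the idea of choosing a second hash function for each bucket (Fredman et al., 1984).

## B Lower bounds for regular languages

We prove Theorem 3. Let $\mathbb F=\mathbb F_p$ and
$$P=2b,\qquad k=7b,\qquad \Lambda=3^k,\qquad N=2^r.$$
Let $M\ge 6bk$ be a fixed power of two, and put $\rho=r+\log_2M$ and $w=\rho+r$. Thus $w=O(p^{1/(4b)})$. Implicit constants depend only on $b$.

### B.1 The set $K$

An **index** is a number $n=(\beta N+\alpha)M+h$ modulo $2^w$, with $0\le\alpha,\beta<N$ and $0\le h<M$. Its **address** is $\alpha$, and its **position** is $\nu=\alpha M+h$. We write $[n]$, $[\alpha]$ and $[\nu]$ for the vectors of binary digits, of lengths $w$, $r$ and $\rho+1$. In particular, $[\nu+1]$ does not wrap around.

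A **record** consists of the following fields, in order:

1. the number of trailing ones of an index $n$, in unary and padded to length $w$;
2. the digits of $h$, followed by the digits of $\alpha$ and $\beta$ interleaved;
3. a read bit $x$, a written bit $x'$, and a free bit.

The first field lets an automaton compute each digit of $n+1$ as it reads that digit of $n$. We divide a sequence of records into **passes** $0,1,\dots$, ending a pass at every record of position $2^\rho-1$.

The **parser** is a DFA that keeps a carry bit and the pass number modulo $P$. It checks the following.

- The input is a sequence of records, and the first index is $0$.
- A record with $h\ne0$ has the same $x$ and $x'$ as the preceding record.
- If $\alpha\ne\beta$ then $x'=x$, and otherwise $x'=x\oplus\text{carry}$. The carry is set to $1$ at the start of each record of index $0$. It becomes $x\wedge\text{carry}$ after each record with $\alpha=\beta$ and $h=M-1$.
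- In pass $0$ we have $x=0$. In passes $1,\dots,P-1$ we have $x=1$ exactly when $\alpha=0$.
- The input ends at the first record of index $2^w-1$ after which the carry is $1$.

The parser has $O(w^2)$ states, of which $O(1)$ occur between records.

A **break** is a pair of consecutive records with indices $n$ and $n'\ne n+1$. In a parsed string without breaks, pass $t$ has $\beta=t\bmod N$. It reads a vector $R_t\in\{0,1\}^N$ and writes a vector $W_t$, which can differ from $R_t$ only at address $\beta$.

Let $K$ consist of the parsed strings without breaks in which $R_{t+1}=W_t$ for all consecutive passes. In these strings, each successive group of $N$ passes adds one to an $N$-bit counter, from zero until it overflows. They therefore have $T=N2^N$ passes and differ only in their free bits. This gives the claimed size and length.

Let $X_t$ be the vector read in pass $t$ of these strings, and put $X_T=W_{T-1}=0$. The triple consisting of $t\bmod N$, $X_t$ and the carry determines the rest of the computation, so it never repeats. Hence
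$$\text{at most two passes have the same pair }(t\bmod N,\ X_t).\tag{1}$$

A parsed string outside $K$ is of one of two kinds. It is **broken** if it has a break. Otherwise it is **mismatched**: there is a first pass $\tau$ with $R_\tau\ne W_{\tau-1}$. In that case $P\le\tau<T$, and all earlier passes agree with $K$. We call $\tau$ its **time** and $E=R_\tau-X_\tau\in\{0,\pm1\}^N\setminus\{0\}$ its **error**.

### B.2 The random automaton

All random choices are uniform and independent. Choose $u_0,\dots,u_{M-1}\in\mathbb F^r$. For each residue modulo $P$, choose a **key** consisting of
$$y\in\mathbb F^w,\qquad z=(z_0,\dots,z_\rho)\in(\mathbb F^\times)^{\rho+1},\qquad c_0,\dots,c_{b-1}\in\mathbb F^M.$$
For each key, put $\lambda=z_\rho$ and $c_{-1}=c_b=0$.

For $t\ge-b$, **test** $t$ uses key $t\bmod P$ and runs on those of the passes $t,\dots,t+b$ that exist. It has **age** $j$ in pass $t+j$. Its register $\sigma\in\mathbb F$ starts at $0$, and each record performs
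$$\sigma\leftarrow z^{[\nu+1]-[\nu]}\Big(\sigma-\langle y,[n]\rangle+u_h^{[\alpha]}\big(c_{j,h}\,x'-\lambda c_{j-1,h}\,x\big)\Big)+\langle y,[n+1]\rangle.\tag{2}$$
The term $\langle y,[n]\rangle$ is omitted in the first record of the test, and $\langle y,[n+1]\rangle$ in its last. At the two ends of a parsed string, these terms are zero anyway. The test succeeds if its final value is $0$.

Let $B$ be the DFA that runs the parser and all tests, and accepts if all succeed. The multiplier in (2) is determined by the first field of the record, and the remaining terms can be added as they are read. One extra register computes $u_h^{[\alpha]}$ for all $b+1$ active tests, and is reset between records. Thus $B$ has $O(w^2p^{b+2})$ states.

Finally, choose a random function $\psi$ from $\mathbb F^{b+1}$ to the $w$ digit places. The DFA $A$ runs $B$ together with a **spot check**. At the start of each record, it applies $\psi$ to the registers and remembers the selected digit of $n+1$. It rejects if the next index has a different digit there. This multiplies the number of states by $O(w^2)$, and it never rejects a string without breaks.

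**Strings without breaks.** Each key defines a linear map $S:\mathbb F^N\to\mathbb F^M$ by
$$S(V)_h=\sum_\alpha z^{-[\alpha M+h]}\,u_h^{[\alpha]}\,V[\alpha].$$
For $V\ne0$ and fixed $z$, this is a nonzero multilinear polynomial in $u_h$. Therefore
$$\Pr[S(V)=0]\le (r/p)^M\le p^{-M/2}.\tag{3}$$

Regard a register as holding $\langle y,[n]\rangle$ just before its first record, which is equivalent to the omission above. Let $\sigma^\circ$ be the value of $\sigma-\langle y,[n]\rangle$ at the start of pass $t$. Let $V^{<\alpha}$ denote $V$ with all entries from address $\alpha$ on set to zero. The multipliers in (2) telescope, so just before position $\alpha M$ the test of age $j$ holds
$$\sigma=\langle y,[n]\rangle+z^{[\alpha M]}\Big(\sigma^\circ+\langle c_j,S(W_t^{<\alpha})\rangle-\lambda\langle c_{j-1},S(R_t^{<\alpha})\rangle\Big).\tag{4}$$
A whole pass performs
$$\sigma^\circ\leftarrow\lambda\big(\sigma^\circ+\langle c_j,S(W_t)\rangle-\lambda\langle c_{j-1},S(R_t)\rangle\big).\tag{5}$$
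If all passes before $t$ agree with $K$, induction on (5) gives
$$\sigma^\circ=\lambda\langle c_{j-1},S(X_t)\rangle.\tag{6}$$
Since $c_b=0$ and $X_T=0$, every test succeeds on $K$. So $A$ always accepts all of $K$.

### B.3 Rejecting one string

*Proof of Theorem 3(a).* Only parsed strings need to be considered.

*Mismatched strings.* We say that a string with time $\tau$ and error $E$ **slips** if tests $\tau-b,\dots,\tau-1$ all succeed on it. Take one of these tests, of age $j$ in pass $\tau-1$. By (5), its final value depends on $c_j$ only through the term $-\lambda^i\langle c_j,S(E)\rangle$, for some $i\ge2$. So the test succeeds exactly when
$$\langle c_j,S(E)\rangle=g,\tag{7}$$
where $g$ depends neither on $c_j$ nor on the other keys. The $b$ tests have distinct keys. By (3), the string slips with probability at most $bp^{-M/2}+p^{-b}\le p^{2-b}$.

*Broken strings.* Number the records, let $n_a$ and $\nu_a$ be the index and position of record $a$, and put
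$$\Delta_a=[n_{a-1}+1]-[n_a],\qquad v(a,a')=\sum_{a\le i<a'}\big([\nu_i+1]-[\nu_i]\big).$$
The vector $\Delta_a$ is nonzero exactly at breaks. Consider a test just before a record $a'$ other than its first. By (2), the part of its register that involves $y$ is
$$\langle y,[n_{a'-1}+1]\rangle+\sum_{a<a'}z^{v(a,a')}\langle y,\Delta_a\rangle,\tag{8}$$
where $a$ ranges over the records of the test other than its first. The final value has the same form, without the first term.

Give the monomial $z^v$ the weight $\sum_i2^iv_i$. Then $z^{v(a,a')}$ has weight $a'-a$, so different breaks contribute different monomials.

Put $d=\lceil bw\ln p\rceil$ and $\kappa=(b+1)(d+1)$. The sum defining $v$ telescopes between breaks and ends of passes. If at most $\kappa$ breaks are involved, its entries therefore have absolute value at most $\kappa+b+1$. Consider an expression that is affine in $y$, in which some $y_i$ has as its coefficient a nonzero Laurent polynomial in $z$ with such exponents. By Schwartz–Zippel, it vanishes with probability at most
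$$\theta=\frac{2(\kappa+b+1)(\rho+1)}{p-1}+\frac1p\le p^{-1+1/b}.$$
This holds for any fixed $u_h$ and $c_j$, and the events for distinct keys are then independent.

Suppose that the first break follows a record of pass $t$. We distinguish two cases.

*Fewer than $\kappa$ breaks follow records of passes $t,\dots,t+b$.* Each of the $b$ tests $t-b+1,\dots,t$ contains both records of the first break, and fewer than $\kappa$ breaks in all. By (8), they all succeed with probability at most $\theta^b\le p^{1-b}$.

*At least $\kappa$ do.* Then $d+1$ of the first $\kappa$ breaks follow records $a_0<\dots<a_d$ of a single pass. Take $1\le i<i'\le d$ and a test that is active in this pass. The sum (8) for $a_{i'}$ contains a break, because $a_0+1<a_{i'}$. Its earliest break contributes a monomial of greater weight than every other monomial in (8) for either $a_{i'}$ or $a_i$. So this monomial survives in the difference of the two register values.

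It follows that the register vectors before $a_1,\dots,a_d$ are pairwise distinct, except with probability at most $d^2\theta^b$. When they are distinct, $\psi$ selects $d$ independent digit places. The spot check then misses all $d$ breaks with probability at most $(1-1/w)^d\le p^{-b}$. Since $d^2\le\sqrt p$, the string is accepted with probability at most $d^2\theta^b+p^{-b}\le p^{2-b}$. ∎

### B.4 Choosing the keys for many strings

Fix a set $Y$ of at most $p^{2b-3}$ strings outside $K$. From now on, times and errors refer to mismatched strings of $Y$. A time is **heavy** if more than $p^{b-1}$ of these strings have it, and **light** otherwise. Let
$$H=\{X_{\tau-P}:\tau\text{ is heavy}\},\qquad\text{so that}\qquad |H|\le p^{b-2}.$$

For a residue $i$ modulo $P$, define
$$\Phi_i(X,R,\alpha)=\Big(\lambda\langle c_{j-1},S(X)\rangle+\langle c_j-\lambda c_{j-1},S(R^{<\alpha})\rangle\Big)_{j=0}^{b}\in\mathbb F^{b+1},$$
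where coordinate $j$ uses key $i-j$. This map is linear in $(X,R)$.

The **trajectory** of $(X,R)$ is the path through the nodes $(\alpha,\Phi_i(X,R,\alpha))$, for $0\le\alpha\le N$, in which the edge leaving layer $\alpha$ has label $R[\alpha]$. For fixed $i$, either endpoint of an edge and its label determine the other endpoint.

We call the following layers **relevant**:

- layer $0$;
- the first address $\alpha$ at which a vector $X_{\tau-P}+E$ differs from a vector of $H$, where $\tau$ and $E$ belong to one string of $Y$;
- the layer $\alpha'+1$, where $\alpha'$ is the last address below such an $\alpha$ at which two given vectors of $H$ differ.

There are at most $1+|Y||H|(1+|H|^2)\le p^{5b}$ relevant layers, and they do not depend on the random choices.

**Lemma 2.** *The random choices can be fixed so that the following hold.*

*(i) $A$ accepts at most $p^b$ broken strings of $Y$, and at most $p^{b-1}$ strings of $Y$ slip.*

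*(ii) The slipping strings with any given light time have at most $\Lambda$ distinct errors.*

*(iii) Fix $i$ and $\varphi\in\mathbb F^{b+1}$. Among the vectors $X=X_{\tau-b}$, where $\tau\equiv i+b\pmod P$ is the time of a slipping string, at most $\Lambda$ satisfy $\Phi_i(X,X,0)=\varphi$.*

*(iv) For every $i$, $\varphi$ and relevant $\alpha$, at most $\Lambda$ vectors $X\in H$ satisfy $\Phi_i(X,X,\alpha)=\varphi$.*

*Proof.* Let $\mathcal V$ contain $E$, $X_{\tau-b}$ and $X_{\tau-P}$ for every mismatched string of $Y$, so $|\mathcal V|\le p^{2b}$. There are at most $p^{(2b+1)k}$ linear combinations of $k$ vectors of $\mathcal V$. By (3) and $M\ge6bk$, with probability $1-o(1)$ every map $S$ is injective on the span of any $k$ vectors of $\mathcal V$. This event depends only on the $u_h$ and the vectors $z$. Assume that it holds.

We use the following observation. Take $q$ independent uniform vectors $c^{(1)},\dots,c^{(q)}\in\mathbb F^M$, maps $S^{(1)},\dots,S^{(q)}$ belonging to keys, and at most $p^{q-1}$ fixed pairs $(V,g)\in\mathcal V\times\mathbb F^q$. Call a pair *satisfied* if $\langle c^{(l)},S^{(l)}(V)\rangle=g_l$ for all $l$. Then
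$$\Pr[\text{the satisfied pairs involve more than }\Lambda\text{ distinct }V]\le p^{-k}.\tag{9}$$
Indeed, a subspace of dimension less than $k$ contains at most $3^{k-1}$ vectors with entries in $\{0,\pm1\}$. The event in (9) thus requires $k$ satisfied pairs with linearly independent vectors. There are at most $p^{(q-1)k}$ such tuples, and each is satisfied with probability $p^{-qk}$.

(i) By (7), the expected number of slipping strings is at most $|Y|p^{-b}\le p^{b-3}$. By Theorem 3(a), the unconditional expected number of accepted broken strings is at most $p^{b-1}$. Markov's inequality gives (i) with probability $1-o(1)$.

(ii) For a fixed time, the equations (7) use the same $b$ vectors $c_j$ for all strings. Condition on all other choices and apply (9) with $q=b$.

(iii) The set of slipping strings with $\tau\equiv i+b$ is determined by the $u_h$ and the keys $i,\dots,i+b-1$. Coordinates $1,\dots,b$ of $\Phi_i(X,X,0)$ use the keys $i-1,\dots,i-b$. These two sets of keys are disjoint because $P=2b$. Condition on the first set, and apply (9) with $q=b$ whenever at most $p^{b-1}$ of these strings slip.

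(iv) For $1\le j\le b-1$, condition on the vector $c_j-\lambda c_{j-1}$ of key $i-j$. The vectors $c_{j-1}$ of these keys remain independent and uniform. Apply (9) to these coordinates, with $q=b-1$.

We have applied (9) at most $O(p^{6b+1})$ times, and $k=7b$. A union bound completes the proof. ∎

### B.5 Rejecting the remaining strings

**Lemma 3.** *Let a DFA with $q$ states and $g$ of its paths, each of length at most $\ell$, be given. It can be simulated by a DFA with at most $q+g\ell$ states whose current state determines which of these paths are suffixes of the run so far.*

*Proof.* Following Aho & Corasick (1975), store the current state and the longest suffix of the run that is a prefix of a given path. This pair can be updated at each transition. A nonempty suffix determines the current state, so there are at most $q+g\ell$ pairs. ∎

*Proof of Theorem 3(b).* Fix the choices of Lemma 2. We apply Lemma 3 to $B$, with paths specified below, and keep the spot check. We then add three rejection rules.

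**Rule 1: broken strings.** For each broken string of $Y$ that $A$ accepts, take the path of $B$ through the two records of one break. Reject whenever this path occurs. It starts at a record boundary, so it never occurs on $K$.

**Rule 2: heavy times.** The **class** of pass $t$ is $(t\bmod P,\ t\bmod N)$. Fix a class $(i,\beta)$, and consider the heavy times $\tau$ for which $\tau-P$ is in this class. Call the trajectories of the pairs $(X_{\tau-P},X_{\tau-P})$ **guides**. By Lemma 2(iv), at most $\Lambda$ guides visit any node in a relevant layer.

To each slipping string with such a time $\tau$ and error $E$, associate the trajectory $\pi$ of $(X_{\tau-P},X_{\tau-P}+E)$. It has the same initial node as a guide. If $\pi$ is itself a guide, we leave the string to Rule 3. Since layer $0$ is relevant, this leaves at most $\Lambda$ errors for each $\tau$.

We build a procedure that follows a trajectory and raises an alarm on each remaining $\pi$, but on no guide. It stores a **tag** in $\{1,\dots,\Lambda\}$, initially $1$.

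For each remaining $\pi$, take its shortest prefix that is not a prefix of any guide. Let $e$ be the last edge of this prefix and $o$ the tail of $e$. Let $\pi^*$ be a guide that agrees with $\pi$ up to $o$. The layer of $o$ is the first address at which their labels differ, so it is relevant.

Every guide through $e$ differs from $\pi^*$ before $o$, by the choice of $e$. For each such guide, **mark** the node at which it last merges with $\pi^*$ on the way to $o$. Distinct edges into one node have distinct labels, so the marked node is also in a relevant layer.

Once all nodes are marked, define the tag updates layer by layer. At a marked node, guides arrive with at most $\Lambda$ distinct pairs (incoming edge, tag). Assign distinct new tags to these pairs. In all other cases, leave the tag unchanged. Finally, for each $\pi$, raise an alarm when $e$ is taken with the tag that $\pi^*$ has at $o$.

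The trajectory $\pi$ raises this alarm, because it agrees with $\pi^*$ up to $o$. A guide through $e$ receives a different tag from $\pi^*$ at the marked node where they last merge. From there to $o$, they use the same edges, and every update keeps their tags distinct. So no guide raises an alarm. The procedure acts on only $O(1)$ edges per slipping string.

It remains to run this procedure in the automaton. Store the value $W_t[\beta]-R_t[\beta]\in\{0,\pm1\}$ for each of the last $P$ passes, and for the current pass once it is known. Suppose that all passes before $t$ agree with $K$. By (4) and (6), the registers just before position $\alpha M$ and the vector $\Phi_i(X_t,R_t,\alpha)$ determine each other, given $i$, the index and the stored values.

For $t\ge P$, the same information determines $D=X_t-X_{t-P}$. The registers and the vector
$$\Phi_i(X_{t-P},R_t-D,\alpha)=\Phi_i(X_t,R_t,\alpha)-\Phi_i(D,D,\alpha)$$
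therefore also determine each other. Consequently, for either of these two trajectories, a specified edge in a specified class corresponds to $O(1)$ paths of $B$ through one record. We supply these paths to Lemma 3 for every edge on which a procedure acts.

In pass $t$, the automaton makes two runs:

- the procedure for the class of $t$, on the trajectory of $(X_t,R_t)$;
- if $t\ge P$, the procedure for the class of $t-P$, on the trajectory of $(X_{t-P},R_t-D)$.

It rejects if the second run in pass $t$ raises an alarm and the first run in pass $t-P$ did not. This needs $O(1)$ extra memory.

On $K$, the two compared runs follow the same trajectory, so the rule never rejects. On a string associated with a remaining $\pi$, the first run in pass $\tau-P$ follows a guide and the second run in pass $\tau$ follows $\pi$. The string is rejected.

**Rule 3: all other slipping strings.** By Lemma 2(ii) and Rule 2, the strings still to be rejected have at most $\Lambda$ errors for each time. Put each of their times $\tau$ in a **bucket** according to the class of pass $\tau-b$ and the initial node of that pass's trajectory. By Lemma 2(iii) and (1), a bucket contains at most $2\Lambda$ times, and hence at most $2\Lambda^2$ errors.

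For $\zeta\in\mathbb F^r$, write $V(\zeta)=\sum_\alpha V[\alpha]\zeta^{[\alpha]}$. Call $\zeta$ *good* for a bucket if $E(\zeta)\ne0$ for all its errors. A random point fails to be good with probability at most $2\Lambda^2r/p\le p^{-1/2}$. There are at most $p^{b-1}$ buckets, so some fixed list of $2b$ points contains a good point for each.

The path of $B$ through the first record of pass $\tau-b$ determines the bucket, and each bucket has $O(1)$ such paths. We supply them to Lemma 3. After the first record of every pass $t$, the automaton selects the good point for the recognized bucket, or a default point if there is none. It later checks
$$W_{t+b-1}(\zeta)=R_{t+b}(\zeta),$$
provided that these passes exist. The equality always holds on $K$. It fails at $t=\tau-b$ for every string still to be rejected.

At any moment, this rule stores $O(1)$ positions in the list and evaluates two polynomials. Each evaluation needs one accumulator and one register for $\zeta^{[\alpha]}$. This multiplies the number of states by $O(p^4)$.

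**Counting states.** The resulting DFA accepts all of $K$ and none of $Y$. We supplied $O(p^b)$ paths of length $O(w)$ to Lemma 3. Including the spot check, the number of states is
$$\big(O(w^2p^{b+2})+O(wp^b)\big)\cdot O(w^2)\cdot O(p^4)=O(w^4p^{b+6}),$$
which is at most $p^{b+7}$ for large $p$. ∎

## C Uncomputable bound for context-free languages

**Lemma 4.** *There is a constant $C$, and a number $c_{\mathcal M}$ computable from each Turing machine $\mathcal M$, with the following property. Suppose that $\mathcal M$ halts on the empty input after $T$ steps, and let $n\ge3$ be prime. Then there are infinite languages $L_{i,t}$, for $i,t\in\mathbb Z_n$, with CFGs of size at most $C\log_2n+c_{\mathcal M}$. They all contain a finite set $K$ with $|K|\ge2^T$, and each string outside $K$ lies in $L_{i,t}$ for at most $2n$ pairs $(i,t)$.*

*Proof.* We first describe the languages, then their grammars, and then their common strings.

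*The languages.* Consider lists of configurations of $\mathcal M$, each followed by one of two delimiters, coded in binary. Relate $X=(C_1,\dots,C_l)$ to $X'=(C'_1,\dots,C'_l)$ if $C'_1$ is the initial configuration, $C'_{a+1}$ is the successor of $C_a$ for all $a<l$, and $C_l$ is halting. This relation $\mathcal R$ is recognized by a finite transducer computable from $\mathcal M$. We have $(X,X)\in\mathcal R$ exactly when $X$ is the halting computation, with arbitrary delimiters.

A **block** consists of two flags, a number in $\mathbb Z_n$ written with $\lceil\log_2n\rceil$ digits, and a binary **payload**. The first flag is set exactly when the number is $0$, and the second exactly when it is $1$. We consider strings
$$A_0\,B_0^R\,A_1\,B_1^R\cdots A_{q-1}\,B_{q-1}^R,\qquad q\ge2,$$
where $R$ denotes reversal and brackets indicate the boundaries and type of each block. We require that the first flag is set in $B_0$ and $A_0$ but in no other $A_a$, and that the second flag is set in $A_1$. These requirements on the flags form a fixed regular language.

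For $d\in\mathbb Z_q$, **matching** $d$ pairs $A_a$ with $B_{d-a}$. A string belongs to $L_{i,t}$ if, for some $d$, every pair of matching $d$ satisfies two conditions:

- the two numbers sum to $i$ modulo $n$;
- the payloads are related by $\mathcal R$ if the number of the $A$-block is $t$, and are equal otherwise.

*The grammars.* The conditions on one pair, including the correctness of its flags, are recognized by a transducer of size $O(\log n)$ plus a term depending only on $\mathcal M$. Running it forwards gives linear productions for $A\cdots B^R$, and running it backwards gives productions for $B^R\cdots A$. A matching consists of two consecutive groups of nested pairs, the first having $2(d+1)$ blocks. So the schema
$$Z\to UU,\qquad U\to A\,V\,B^R\mid\varepsilon,\qquad V\to B^R\,U\,A\mid\varepsilon$$
generates exactly these matchings. Intersecting with the fixed regular language and coding the fixed alphabet in binary multiply the size by a constant.

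*The common strings.* Call a string **ordered** if $q=n$ and both $A_a$ and $B_a$ have number $a$, for all $a$. An ordered string can belong to $L_{i,t}$ only through matching $i$. Let $K$ consist of the ordered strings whose payloads all equal one $X$ with $(X,X)\in\mathcal R$. Then $K$ is finite, $|K|\ge2^T$, and $K\subseteq L_{i,t}$. Each $L_{i,t}$ is infinite, since a pair that is tested for equality can carry any payload.

Suppose that a string belongs to $L_{i,t}$ and $L_{i',t'}$, with $i\ne i'$, through matchings $d$ and $d'$. The number of $A_{a+d'-d}$ then exceeds that of $A_a$ by $i'-i$ modulo $n$. As $n$ is prime, every orbit of the map $a\mapsto a+d'-d$ carries all $n$ numbers equally often. The number $0$ occurs only once, so there is one orbit and $q=n$.

The number of $A_a$ is now a linear function of $a$, and the flag of $A_1$ makes it equal to $a$. The number of $B_a$ is $a+i-d$, and the flag of $B_0$ makes it equal to $a$ as well. Thus the string is ordered. A string that is not ordered therefore lies in $L_{i,t}$ for at most $n$ pairs.

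Finally, take an ordered string outside $K$. If all its payloads are equal, it lies in no $L_{i,t}$. Otherwise, at most one matching has equal payloads on all its pairs, because any two matchings together connect all blocks. This matching accounts for at most $n$ pairs $(i,t)$. Every other matching has an unequal pair, which determines $t$. The total is less than $2n$. ∎

*Proof of Theorem 4.* Let $c=1/(5C)$, and suppose that a computable $m$ works for all $s\ge s_0$. Given $\mathcal M$, compute an integer $s>\max(s_0,\,2c_{\mathcal M},\,30C)$. Take a prime $n$ between $\frac12 2^{s/(2C)}$ and $2^{s/(2C)}$.

If $\mathcal M$ halts after $T$ steps, the languages of Lemma 4 belong to $\mathcal G_s$. Apply Lemma 1(b) to a uniformly random $L_{i,t}$. With $|K|$ examples and $2^{cs}$ queries, the probability of success is at most
$$\frac{2(2^{cs}+1)}{n}\le 8\cdot2^{cs-s/(2C)}<2^{-cs}.$$
Hence $m(s)>|K|\ge2^T$. Simulating $\mathcal M$ for $m(s)$ steps would then decide whether it halts, which is impossible. ∎
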